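\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\NX}{\mathcal{N}_{\mathcal{X}}}
\newcommand{\PX}{\mathcal{P}_{\mathcal{X}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of Almost Sure Convergence for Zeroth-Order
Non-smooth Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Paul and Bhatnagar introduced a two time-scale method that uses Gaussian
smoothing to minimize a Lipschitz function over a compact convex set from
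noisy function values. Their main theorem states that, for a small constant
smoothing parameter, the iterates almost surely enter and remain in any
prescribed neighborhood of the Clarke stationary set. We give a short,
self-contained proof in discrete time. One descent inequality shows that
the iterates spend finite time and travel a finite distance outside the
neighborhood, and the theorem follows. The proof uses no differential
inclusions or stochastic approximation theorems, and it removes the original
one-sided Lipschitz assumption. We also show that their companion theorem on
exact convergence under diminishing smoothing is false as stated, and we
prove it under a mild condition that covers all admissible power-law
schedules.
\end{abstract}

\section{Introduction}
This paper concerns the constrained problem
\begin{equation}
  \min_{x\in\X} f(x):=\E[F(x,\zeta)],
  \label{problem}
\end{equation}
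in which $\X\subset\R^d$ is nonempty, compact and convex, and
$f:\R^d\to\R$ is $L$-Lipschitz. The objective may be non-smooth and
non-convex, and only the noisy values $F(x,\zeta)$ can be observed.

A classical approach to \eqref{problem} is to follow estimated gradients of
a smoothed objective. It goes back at least to Gupal \cite{gupal77,gupal79}.
Its relation to the Clarke subdifferential was developed by Ermoliev, Norkin
and Wets \cite{enw}, and the basic estimates for Gaussian smoothing are in
\cite{nesterov}. For spherical smoothing with a fixed radius, \cite{marrinan}
proves almost sure approximate stationarity for a projected mini-batch
method. Methods that average past gradient estimates, in place of
mini-batching, are analyzed in \cite{wang,ghadimi,gao} for smooth objectives
and in \cite{mai,rusz} for non-smooth objectives with additional structure.

Paul and Bhatnagar \cite{pb} combine Gaussian smoothing, averaging on a fast
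time scale, and projected steps on a slow time scale. Their main result
\cite[Thm.~3]{pb} is almost sure convergence to a neighborhood of the Clarke
stationary set, under a one-sided Lipschitz condition on $\partial f$. Their
argument is the only one we know for this theorem. It establishes
boundedness of the fast iterate, verifies the hypotheses of the theory of
two time-scale recursive inclusions \cite{yaji}, analyzes a fast and a slow
differential inclusion, and ends with a non-smooth invariance principle and
a Gr\"onwall comparison.

These steps arise from viewing the estimator as a biased subgradient of $f$.
We use the fact that it is an unbiased gradient of the smoothed function,
so that an ordinary descent inequality applies. The Clarke subdifferential
then enters only through a compactness lemma that does not involve the
algorithm.

The individual ideas in this route have precedents. The descent inequality
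(Proposition~\ref{prop:descent}) adapts the Lyapunov argument of Gao,
Rodomanov and Stich \cite[Sec.~5]{gao}, who obtain bounds in expectation for
smooth problems. This is the closest earlier analysis, and related tracking
estimates appear in \cite{wang,ghadimi}. Lemma~\ref{lem:clarke} is a form of
the gradient consistency of mollifiers \cite{enw}.
Lemma~\ref{lem:excursion} is a version of the excursion argument used, for
example, in \cite{bt}. We prove all of them here.

Our results are the following.
\begin{enumerate}
\item We give an elementary proof of \cite[Thm.~3]{pb} that does not need
the one-sided Lipschitz condition (Theorem~\ref{thm:main}). The whole proof
is in Sections~\ref{sec:smooth}--\ref{sec:constant}.
\item For diminishing smoothing, we prove convergence to the stationary set
itself when the smoothing parameters and the step-size ratios have bounded
variation (Theorem~\ref{thm:dim}).
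\item In \cite[Thm.~4]{pb} this conclusion is asserted with no variation
condition. We give a counterexample to that assertion
(Theorem~\ref{thm:counter}).
\end{enumerate}

\section{Notation}
Norms and inner products are Euclidean, $B(x,r)$ is the closed ball, and
$\dist(x,\emptyset)=\infty$. The normal cone at $x\in\X$ is
$\NX(x)=\{\eta:\ip{\eta}{z-x}\le0\ \forall z\in\X\}$, and its graph is
closed. The projection $\PX$ is nonexpansive, and a point $p\in\X$ equals
$\PX(a)$ exactly when $a-p\in\NX(p)$. Following \cite{clarke}, put
\[
 f^0(x,w)=\limsup_{z\to x,\ t\downarrow0}\frac{f(z+tw)-f(z)}{t},
 \qquad
 \partial f(x)=\{g:\ip{g}{w}\le f^0(x,w)\ \forall w\in\R^d\}.
\]
The Clarke stationary set of \eqref{problem} is
\[
 \St=\{x\in\X:\ -g\in\NX(x)\text{ for some }g\in\partial f(x)\}.
\]
A function $h$ with $\ell$-Lipschitz gradient satisfies Taylor's inequality
\begin{equation}
 |h(x+w)-h(x)-\ip{\nabla h(x)}{w}|\le\tfrac{\ell}{2}\norm{w}^2 .
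 \label{taylor}
\end{equation}

\section{The Two Time-Scale Zeroth-Order Method}
Fix $x_0\in\X$, $y_0\in\R^d$ and deterministic positive sequences
$\alpha_n,\beta_n,\lambda_n$. The method of \cite{pb} is
\begin{align}
 \tilde g_n&=\frac{F(x_n+\lambda_nU_n,\zeta_n^1)
                  -F(x_n-\lambda_nU_n,\zeta_n^2)}{2\lambda_n}\,U_n,
 \label{estimator}\\
 y_{n+1}&=(1-\beta_n)y_n+\beta_n\tilde g_n,
 \qquad x_{n+1}=\PX(x_n-\alpha_ny_n).
 \label{method}
\end{align}
Here $U_n$ is a standard Gaussian vector independent of
$\F_n=\sigma(U_m,\zeta_m^1,\zeta_m^2:m<n)$. Observe that $x_n$, $y_n$ and
also $x_{n+1}$ are $\F_n$-measurable. The assumptions below are those of
\cite{pb}, with the first written in the martingale form used there.

\begin{assumption}\label{as:noise}
Conditionally on $\F_n$ and $U_n$, each of the two evaluation errors $F-f$
in \eqref{estimator} has mean zero and second moment at most $K$.
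\end{assumption}

\begin{assumption}\label{as:steps}
The sequences $\alpha_n,\beta_n\in(0,1)$ are strictly decreasing, and
\[
 \sum_n\alpha_n=\sum_n\beta_n=\infty,\qquad
 \sum_n(\alpha_n^2+\beta_n^2)<\infty,\qquad
 \rho_n:=\alpha_n/\beta_n\to0 .
\]
\end{assumption}

The main theorem concerns a constant parameter $\lambda_n=\lambda$. The next
assumption applies only to the diminishing case.

\begin{assumption}\label{as:dim}
$\lambda_n\to0$ and $\sum_n\beta_n^2/\lambda_n^2<\infty$.
\end{assumption}

\begin{remark}
For constant $\lambda$, \cite[Assumption~4]{pb} also requires
$\ip{g_x-g_z}{z-x}\le C\norm{x-z}^2$ for all $x,z\in\X$,
$g_x\in\partial f(x)$ and $g_z\in\partial f(z)$. We never use this one-sided
Lipschitz condition.
\end{remark}

\section{Almost Sure Convergence of the Method}

\subsection{Properties of the Smoothed Gradient}\label{sec:smooth}
Let $f_\lambda(x)=\E[f(x+\lambda U)]$, with $U$ standard Gaussian, and write
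\[
 g_n=\nabla f_{\lambda_n}(x_n),\qquad M_{n+1}=\tilde g_n-g_n .
\]
The first lemma collects standard facts (cf.\ \cite{nesterov}).

\begin{lemma}\label{lem:smooth}
The gradient $\nabla f_\lambda$ exists, has norm at most $L$, and is
$(L/\lambda)$-Lipschitz. Under Assumption~\ref{as:noise},
\[
 \E[M_{n+1}\mid\F_n]=0,\qquad
 \E[\norm{M_{n+1}}^2\mid\F_n]\le\sigma_n^2:=L^2d(d+2)+Kd/\lambda_n^2 .
\]
\end{lemma}

\begin{proof}
The function $f_\lambda$ is $L$-Lipschitz, being an average of translates of
$f$. Differentiating the Gaussian density under the integral gives
$\nabla f_\lambda(x)=\lambda^{-1}\E[f(x+\lambda U)U]$. This is
$(L/\lambda)$-Lipschitz because $\E|\ip{U}{w}|\le1$ for unit vectors $w$.
The same formula and the symmetry of $U_n$ give
$\E[\tilde g_n\mid\F_n]=g_n$. Given $\F_n$ and $U_n$, the quotient in
\eqref{estimator} has second moment at most
$L^2\norm{U_n}^2+K/\lambda_n^2$. The variance bound follows from
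$\E\norm U^2=d$ and $\E\norm U^4=d(d+2)$.
\end{proof}

The second lemma says that points far from $\St$ are uniformly
non-stationary for $f_\lambda$ when $\lambda$ is small.

\begin{lemma}\label{lem:clarke}
\emph{(a)} If $z_k\to z$ and $0<\mu_k\to0$, then
$\limsup_k\ip{\nabla f_{\mu_k}(z_k)}{w}\le f^0(z,w)$ for every $w$.

\emph{(b)} For each $\epsilon>0$ there is $\delta>0$ such that
$\norm{\nabla f_\lambda(x)+\eta}\ge\delta$ whenever $0<\lambda\le\delta$,
$x\in\X$, $\dist(x,\St)>\epsilon$ and $\eta\in\NX(x)$.
\end{lemma}

\begin{proof}
(a) Apply \eqref{taylor} to $f_{\mu_k}$ with increment $\mu_k^2w$:
\[
 \ip{\nabla f_{\mu_k}(z_k)}{w}\le
 \E\Big[\frac{f(z_k+\mu_kU+\mu_k^2w)-f(z_k+\mu_kU)}{\mu_k^2}\Big]
 +\frac{L\mu_k}{2}\norm w^2 .
\]
The quotient is bounded by $L\norm w$, and for each $U$ its upper limit is
at most $f^0(z,w)$. Fatou's lemma gives the claim.

(b) Otherwise there are $\mu_k\to0$, $z_k\in\X$ and $\eta_k\in\NX(z_k)$ with
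$\dist(z_k,\St)>\epsilon$ and $\nabla f_{\mu_k}(z_k)+\eta_k\to0$. Along a
subsequence, $z_k\to z$ and $\nabla f_{\mu_k}(z_k)\to g$. Then
$g\in\partial f(z)$ by (a), and $-g=\lim\eta_k\in\NX(z)$. Thus $z\in\St$, a
contradiction.
\end{proof}

\begin{remark}
Lemma~\ref{lem:clarke} takes the place of \cite[Lemma~1]{pb}, which asserts
that $\dist(\nabla f_\lambda(x),\partial f(x))\to0$ uniformly on $\X$ as
$\lambda\to0$. That uniform statement fails for $f(x)=|x|$ on $[-1,1]$. At
$x=\lambda$ we have $\partial f(x)=\{1\}$, whereas
$f_\lambda'(x)=\mathbb P(|U|<1)<0.7$ for every $\lambda$.
\end{remark}

\subsection{A Descent Inequality for the Iterates}
Define the velocity and the tracking error by
\[
 v_n=(x_{n+1}-x_n)/\alpha_n,\qquad e_n=y_n-g_n .
\]
The characterization of the projection gives
\begin{equation}
 \eta_n:=-y_n-v_n\in\NX(x_{n+1}),\qquad\text{and hence}\qquad
 \ip{y_n}{v_n}\le-\norm{v_n}^2,
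 \label{proj}
\end{equation}
on testing $\eta_n$ against $x_n-x_{n+1}$. In particular
$\norm{v_n}\le\norm{y_n}$. By Lemma~\ref{lem:smooth} and induction, $y_n$,
$v_n$ and $e_n$ are square integrable.

\begin{proposition}\label{prop:descent}
If Assumptions~\ref{as:noise} and~\ref{as:steps} hold and
$\lambda_n=\lambda$ is constant, then
$\sum_n\alpha_n(\norm{v_n}^2+\norm{e_n}^2)<\infty$ almost surely.
\end{proposition}

\begin{proof}
Put $\ell=L/\lambda$ and $\sigma=\sigma_n$. By \eqref{taylor}, \eqref{proj}
and $2|\ip{e_n}{v_n}|\le\norm{e_n}^2+\norm{v_n}^2$,
\begin{equation}
\begin{split}
 f_\lambda(x_{n+1})-f_\lambda(x_n)
 &\le\alpha_n\ip{y_n-e_n}{v_n}+\tfrac{\ell}{2}\alpha_n^2\norm{v_n}^2\\
 &\le\tfrac{\alpha_n}{2}\norm{e_n}^2
     -\tfrac{\alpha_n}{2}(1-\ell\alpha_n)\norm{v_n}^2 .
\end{split}
\label{slow}
\end{equation}
The update of $y_n$ can be written as
\[
 e_{n+1}=\Big[(1-\beta_n)e_n+\beta_n\frac{g_n-g_{n+1}}{\beta_n}\Big]
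         +\beta_nM_{n+1}.
\]
The bracket is $\F_n$-measurable, and
$\norm{g_n-g_{n+1}}\le\ell\alpha_n\norm{v_n}$. Lemma~\ref{lem:smooth} and
the convexity of $\norm\cdot^2$ therefore give
\begin{equation}
 \E[\norm{e_{n+1}}^2\mid\F_n]\le(1-\beta_n)\norm{e_n}^2
 +\ell^2\rho_n\alpha_n\norm{v_n}^2+\sigma^2\beta_n^2 .
 \label{fast}
\end{equation}
For all large $n$ we have $\alpha_n\le\beta_n$ and
$\ell\alpha_n/2+\ell^2\rho_n\le1/4$. For these $n$, adding \eqref{slow} and
\eqref{fast} shows that $W_n=\E[f_\lambda(x_n)+\norm{e_n}^2]$ satisfies
\[
 W_{n+1}\le W_n-\tfrac{\alpha_n}{4}\,\E[\norm{v_n}^2+\norm{e_n}^2]
 +\sigma^2\beta_n^2 .
\]
Sum over $n$. Since $W_n\ge\min_\X f_\lambda$ and $\sum\beta_n^2<\infty$,
the series in the statement has finite expectation.
\end{proof}

\subsection{Convergence for a Constant Smoothing Parameter}
\label{sec:constant}
A deterministic observation turns this summability into convergence.

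\begin{lemma}\label{lem:excursion}
Suppose that $\sum\alpha_n=\infty$, $\norm{x_{n+1}-x_n}\le\alpha_nr_n$ and
$\sum\alpha_nr_n^2<\infty$. Let $A\subset\R^d$ and $\delta>0$ be such that
$r_n\ge\delta$ for all large $n$ with $x_{n+1}\notin A$. Then
$\dist(x_n,A)\to0$.
\end{lemma}

\begin{proof}
The sequence visits $A$ infinitely often, since otherwise
$\sum\alpha_nr_n^2=\infty$. Let $m=m(n)$ be the last index $m\le n$ with
$x_m\in A$, so that $m\to\infty$ with $n$. For large $n$ we have
$r_k\ge\delta$ whenever $m\le k<n$. Hence
\[
 \dist(x_n,A)\le\sum_{k=m}^{n-1}\alpha_kr_k
 \le\frac1\delta\sum_{k\ge m}\alpha_kr_k^2\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose Assumptions~\ref{as:noise} and~\ref{as:steps} hold. For each
$\epsilon>0$ there is $\lambda_0>0$, depending only on $f$, $\X$ and
$\epsilon$, with the following property. If
$\lambda_n=\lambda\in(0,\lambda_0]$, then almost surely there is $n_0$ such
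that $\dist(x_n,\St)<\epsilon$ for all $n\ge n_0$.
\end{theorem}

\begin{proof}
Take $\lambda_0=\delta$ from Lemma~\ref{lem:clarke}(b), applied with
$\epsilon/2$, and let $A=\{x:\dist(x,\St)\le\epsilon/2\}$. The vector
$\eta_n\in\NX(x_{n+1})$ of \eqref{proj} satisfies
\[
 \norm{\nabla f_\lambda(x_{n+1})+\eta_n}=\norm{g_{n+1}-g_n-e_n-v_n}
 \le r_n:=(1+L/\lambda)\norm{v_n}+\norm{e_n}.
\]
Thus $r_n\ge\delta$ whenever $x_{n+1}\notin A$. Also
$\norm{x_{n+1}-x_n}\le\alpha_nr_n$, and $\sum\alpha_nr_n^2<\infty$ almost
surely by Proposition~\ref{prop:descent}. Lemma~\ref{lem:excursion} gives
$\dist(x_n,A)\to0$, so $\limsup_n\dist(x_n,\St)\le\epsilon/2$.
\end{proof}

\begin{remark}
The statement of \cite[Thm.~3]{pb} names $n_0$ before $\lambda$. However,
the index produced in its proof depends on $\lambda$ and on the sample path,
as ours does, and no index can serve all small $\lambda$. To see this, take
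$\X=[-1,1]$ and $F(x,\zeta)=|x|+\zeta$ with independent standard Gaussian
errors, so that $\St=\{0\}$. Fix the samples and $n\ge1$. As $\lambda\to0$,
$\lambda y_n$ tends to a combination of the variables
$(\zeta_m^1-\zeta_m^2)U_m$, $m<n$, with positive deterministic coefficients.
This limit is almost surely nonzero, so $|x_{n+1}|=1$ for all sufficiently
small $\lambda$.
\end{remark}

\subsection{Convergence for a Diminishing Smoothing Parameter}
The main theorem is now proved. The rest of the paper treats the companion
claim \cite[Thm.~4]{pb}, that Assumptions~\ref{as:noise}--\ref{as:dim} imply
$\dist(x_n,\St)\to0$ almost surely. Section~\ref{sec:counter} shows that a
further hypothesis is needed. We use
\begin{equation}
 \sum_n\big(|\lambda_{n+1}-\lambda_n|+|\rho_{n+1}-\rho_n|\big)<\infty .
 \label{bv}
\end{equation}
This holds whenever $\lambda_n$ and $\rho_n$ are eventually non-increasing.
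In particular, it holds for all power laws allowed by
Assumptions~\ref{as:steps} and~\ref{as:dim}.

Under Assumptions~\ref{as:noise}--\ref{as:dim} we have
$\sum\beta_n^2\sigma_n^2<\infty$, so the $L^2$-bounded martingale
$\sum\beta_nM_{n+1}$ converges almost surely. Its tails
$T_n=\sum_{m\ge n}\beta_mM_{m+1}$ tend to zero, and $u_n=y_n+T_n$ obeys
\begin{equation}
 u_{n+1}=(1-\beta_n)u_n+\beta_n(g_n+T_n).
 \label{average}
\end{equation}
Consequently $u_n$ and $y_n$ are almost surely bounded.

\begin{theorem}\label{thm:dim}
If Assumptions~\ref{as:noise}--\ref{as:dim} and \eqref{bv} hold, then
$\dist(x_n,\St)\to0$ almost surely.
\end{theorem}

\begin{proof}
\textbf{Step 1: $\sum\alpha_n\norm{v_n}^2<\infty$ almost surely.}
We use a heavy-ball energy, as \cite[Lemma~3.1]{mai} does for a method that
feeds the projected velocity back into the average. First,
\[
 \E\norm{y_{n+1}}^2\le(1-\beta_n)\E\norm{y_n}^2+\beta_nL^2
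 +\beta_n^2\sigma_n^2,
\]
so $\E\norm{y_n}^2$ and $\E\norm{v_n}^2$ are bounded. By \eqref{proj},
$x_{n+1}=\PX(x_{n+1}+\alpha_{n+1}(1-\beta_n)\eta_n)$. Compare this with
$x_{n+2}=\PX(x_{n+1}-\alpha_{n+1}y_{n+1})$. Nonexpansiveness gives
\[
 \norm{v_{n+1}}\le\norm{y_{n+1}+(1-\beta_n)\eta_n}
 =\norm{v_n-\beta_n(v_n+\tilde g_n)},
\]
and therefore
\[
 \E[\norm{v_{n+1}}^2\mid\F_n]\le(1-2\beta_n)\norm{v_n}^2
 -2\beta_n\ip{g_n}{v_n}+\beta_n^2\big(\norm{v_n+g_n}^2+\sigma_n^2\big).
\]
From \eqref{taylor} and $|f_\lambda-f_\mu|\le L\sqrt d\,|\lambda-\mu|$ we
also have
\[
 f_{\lambda_{n+1}}(x_{n+1})\le f_{\lambda_n}(x_n)+\alpha_n\ip{g_n}{v_n}
 +\frac{L\alpha_n^2}{2\lambda_n}\norm{v_n}^2
 +L\sqrt d\,|\lambda_{n+1}-\lambda_n| .
\]
Add $\rho_n/2$ times the former inequality to the latter. The inner products
cancel. Since $\rho_n$ and $\lambda_n$ are bounded, the energy
$H_n=\E[f_{\lambda_n}(x_n)+\frac{\rho_n}{2}\norm{v_n}^2]$ satisfies
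\[
 H_{n+1}\le H_n-\alpha_n\E\norm{v_n}^2
 +C\big(\beta_n^2/\lambda_n^2+|\lambda_{n+1}-\lambda_n|
 +|\rho_{n+1}-\rho_n|\big)
\]
for a constant $C$. As $H_n$ is bounded below, summation proves the claim.
From now on, fix a sample path on which this claim holds and $T_n\to0$.

\textbf{Step 2: every limit point $(x,y)$ of $(x_n,y_n)$ satisfies
$y\in\partial f(x)$.}
Let $n\to\infty$ along a subsequence with this limit, and fix $t>0$. Let
$m=m(n)$ be the largest index with $\sum_{k=m}^{n-1}\beta_k\ge t$. Then
$m\to\infty$ and the sum is at most $t+1$, so
\[
 \max_{m\le k<n}\norm{x_k-x_n}
 \le(t+1)\sup_{k\ge m}\rho_k\norm{y_k}\longrightarrow0 .
\]
By \eqref{average} and $\prod_{k=m}^{n-1}(1-\beta_k)\le e^{-t}$, the vector
$u_n$ lies within $C'e^{-t}$ of the convex hull of $\{g_k+T_k:m\le k<n\}$,
where $C'$ depends only on the path. For any unit vector $w$, it follows
that
\[
 \ip{y}{w}\le\limsup_n\max_{m\le k<n}\ip{g_k}{w}+C'e^{-t}
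 \le f^0(x,w)+C'e^{-t}.
\]
The last inequality is Lemma~\ref{lem:clarke}(a), applied at the maximizing
indices. Now let $t\to\infty$.

\textbf{Step 3: conclusion.}
Fix $\epsilon>0$ and let $A=\{x:\dist(x,\St)\le\epsilon\}$. Suppose that
$v_n\to0$ along a subsequence with $x_{n+1}\notin A$. Along a further
subsequence, $(x_n,y_n)\to(x,y)$ and $x_{n+1}\to x$. Step~2 and \eqref{proj}
give $y\in\partial f(x)$ and $-y\in\NX(x)$. Thus $x\in\St$, a contradiction.
So Lemma~\ref{lem:excursion} applies with $r_n=\norm{v_n}$, and
$\limsup_n\dist(x_n,\St)\le\epsilon$. Since $\epsilon$ was arbitrary, the
theorem follows.
\end{proof}

\section{A Counterexample with Irregular Step-Sizes}\label{sec:counter}
When $\rho_n$ oscillates, the method can pause until $y_n$ is close to the
current gradient and then move while $y_n$ barely changes. It then imitates
the plain subgradient method, which can cycle on Lipschitz functions
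\cite{dd,rz}. As in \cite{rz}, we choose a trajectory first and build the
function around it.

\begin{theorem}\label{thm:counter}
There are a Lipschitz function on $\R^2$, a disc $\X$, initial values, and
schedules satisfying Assumptions~\ref{as:steps} and~\ref{as:dim} with
$\lambda_n$ non-increasing, such that, with the exact oracle $F=f$,
\[
 \mathbb P\Big(\limsup_n\dist(x_n,\St)>0\Big)\ge\tfrac12 .
\]
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb C$, keeping the real inner product, and let
$\X=B(0,3)$. Throughout, $k\ge k_0$ with $k_0$ sufficiently large, and
implied constants do not depend on $k$ or $k_0$.

\textbf{Step 1: the function.} Put
\[
 p_k=\Big(1+\frac1{\log k}\Big)e^{i\log k},\qquad
 w_k=k(p_{k+1}-p_k)=ie^{i\log k}+o(1),\qquad s_k=k^{-4/3}.
\]
The point $1$ is a limit point of $(p_k)$. For $j>k$ we have
$\norm{p_j-p_k}\ge1/(2k)$. Indeed, if $\log(j/k)\le\pi$, the angle between
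the points gives the lower bound $\frac2\pi\log(1+1/k)$. Otherwise their
moduli differ by at least $1/\log k-1/(\pi+\log k)$. Hence the discs
$D_k=B(p_k,4s_k)$ are disjoint. They miss the unit circle and accumulate
only on it.

Fix a smooth function $\chi$ equal to $1$ on $B(0,3)$ and to $0$ outside
$B(0,4)$. Define
\[
 b_k(x)=\chi\Big(\frac{x-p_k}{s_k}\Big)
 \Big(\ip{i-w_k}{x-p_k}+\frac k2\norm{x-p_k}^2\Big),\qquad
 f(x)=-\ip{i}{x}+\sum_{k\ge k_0}b_k(x).
\]
The $b_k$ have disjoint supports, and
$\norm{\nabla b_k}=O(\norm{i-w_k}+ks_k)$. The partial sums therefore have
uniformly bounded gradients, so $f$ is $L$-Lipschitz with $L=O(1)$.

If $D_k$ comes close to $1$, then $k$ is large and $w_k$ is close to $i$.
Thus $\sum b_k$ is $\frac12$-Lipschitz on a small open disc $V\subset\X$
centered at $1$. For $x\in V$ we get $f^0(x,i)\le-\frac12$ and
$\NX(x)=\{0\}$. Therefore $V\cap\St=\emptyset$.

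On $B(p_k,3s_k)$ we have $\nabla f(x)=k(x-p_{k+1})$, so a gradient step of
size $1/k$ lands exactly at $p_{k+1}$. Since $f$ is Lipschitz and smooth off
a null set, $\nabla f_\lambda(x)=\E[\nabla f(x+\lambda U)]$. For
$x\in B(p_k,2s_k)$, the symmetry of $U$ and Markov's inequality give
\begin{equation}
 \norm{\nabla f_\lambda(x)-k(x-p_{k+1})}
 \le2L\,\mathbb P(\lambda\norm U>s_k)\le4L\lambda^2/s_k^2 .
 \label{local}
\end{equation}

\textbf{Step 2: the schedules.}
Divide the iterations into consecutive stages $k=k_0,k_0+1,\dots$, and let
$n_k$ be the first index of stage $k$. In stage $k$ use $\lambda_n=k^{-2}$.
The stage consists of two blocks with the following step-size totals:
\[
 \begin{array}{l|cc}
  &\sum\alpha_n&\sum\beta_n\\ \hline
  \text{first block (pause)}&k^{-2}&\log k\\
  \text{second block (move)}&k^{-1}&k^{-1/2}
 \end{array}
\]
In a block of length $N$, split both totals in the same strictly decreasing
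proportions, each lying in $[1/(2N),2/N]$. Choose the lengths successively,
so large that $\alpha_n$ and $\beta_n$ are below $1$ and strictly decreasing,
and that stage $k$ contributes at most $2^{-k}$ to
$\sum\beta_n^2/\lambda_n^2$. Since $\rho_n\le k^{-1/2}$ in stage $k$,
Assumptions~\ref{as:steps} and~\ref{as:dim} hold.

The oracle is exact, so Lemma~\ref{lem:smooth} holds with
$\sigma_n^2=8L^2$. Doob's maximal inequality gives
\[
 \mathbb P\Big(\sup_{n\ge n_k}\norm{T_n}>1/k\Big)=O(k^22^{-k}).
\]
For large $k_0$, with probability at least $1/2$, we therefore have
$\norm{T_n}\le1/k$ for all $k\ge k_0$ and $n\ge n_k$. We work on this event.

\textbf{Step 3: the trajectory.}
Start at $x_0=p_{k_0}$ and $y_0=0$. By \eqref{average}, $\norm{u_n}\le L+1$
and $\norm{y_n}\le L+2$ for all $n$. We show by induction that
$x_{n_k}\in B(p_k,s_k)$. Assume this for $k$, and put
$G=\nabla f(x_{n_k})=k(x_{n_k}-p_{k+1})$. Throughout the stage,
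$x_n=p_k+O(1/k)$, so the projection is inactive.

During the first block, $x_n=x_{n_k}+O(k^{-2})\in B(p_k,2s_k)$. Hence
$g_n+T_n=G+O(1/k)$ by \eqref{local}. The product of the factors $1-\beta_n$
over this block is at most $1/k$, so \eqref{average} gives $u_n=G+O(1/k)$ at
its end. During the second block, $u_n$ changes by $O(k^{-1/2})$, so
$y_n=G+O(k^{-1/2})$. It follows that
\[
 x_{n_{k+1}}=x_{n_k}-G/k+O(k^{-3/2})=p_{k+1}+O(k^{-3/2})
 \in B(p_{k+1},s_{k+1}).
\]
This completes the induction. Thus $1$ is a limit point of $(x_n)$, while
$\dist(1,\St)>0$.
\end{proof}

\section{Conclusion}
The main theorem of \cite{pb} follows from a descent inequality for the
smoothed objective, a compactness lemma, and a bound on excursions. It holds
for every Lipschitz objective. With diminishing smoothing, exact convergence
holds under \eqref{bv} and can fail if the condition on the step-size ratio
is dropped. We have not determined whether the variation condition on
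$\lambda_n$ alone can be removed.

\begin{thebibliography}{99}
\bibitem{gupal77} A.~M. Gupal, ``A method for the minimization of
almost-differentiable functions,'' \emph{Cybernetics}, vol.~13, 1977.

\bibitem{gupal79} A.~M. Gupal, ``Stochastic methods for minimization of
nondifferentiable functions,'' \emph{Autom. Remote Control}, vol.~40, no.~4,
pp.~529--534, 1979.

\bibitem{enw} Y.~M. Ermoliev, V.~I. Norkin, and R.~J.-B. Wets, ``The
minimization of semicontinuous functions: Mollifier subgradients,''
\emph{SIAM J. Control Optim.}, vol.~33, pp.~149--167, 1995.

\bibitem{nesterov} Y.~Nesterov and V.~Spokoiny, ``Random gradient-free
minimization of convex functions,'' \emph{Found. Comput. Math.}, vol.~17,
pp.~527--566, 2017.

\bibitem{marrinan} L.~Marrinan, U.~V. Shanbhag, and F.~Yousefian,
``Zeroth-order gradient and quasi-Newton methods for nonsmooth nonconvex
stochastic optimization,'' arXiv:2401.08665.

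\bibitem{wang} M.~Wang, E.~X. Fang, and H.~Liu, ``Stochastic compositional
gradient descent: Algorithms for minimizing compositions of expected-value
functions,'' \emph{Math. Program.}, vol.~161, pp.~419--449, 2017.

\bibitem{ghadimi} S.~Ghadimi, A.~Ruszczy\'nski, and M.~Wang, ``A single
time-scale stochastic approximation method for nested stochastic
optimization,'' \emph{SIAM J. Optim.}, vol.~30, 2020, arXiv:1812.01094.

\bibitem{gao} Y.~Gao, A.~Rodomanov, and S.~U. Stich, ``Non-convex stochastic
composite optimization with Polyak momentum,'' in \emph{Proc. ICML}, 2024,
arXiv:2403.02967.

\bibitem{mai} V.~V. Mai and M.~Johansson, ``Convergence of a stochastic
gradient method with momentum for non-smooth non-convex optimization,'' in
\emph{Proc. ICML}, 2020, arXiv:2002.05466.

\bibitem{rusz} A.~Ruszczy\'nski, ``Convergence of a stochastic subgradient
method with averaging for nonsmooth nonconvex constrained optimization,''
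\emph{Optim. Lett.}, vol.~14, 2020, arXiv:1912.07580.

\bibitem{pb} A.~K. Paul and S.~Bhatnagar, ``Zeroth-order non-smooth
non-convex optimization via Gaussian smoothing,'' arXiv:2508.11073.

\bibitem{yaji} V.~G. Yaji and S.~Bhatnagar, ``Stochastic recursive
inclusions in two timescales with nonadditive iterate-dependent Markov
noise,'' \emph{Math. Oper. Res.}, vol.~45, 2020.

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in
gradient methods with errors,'' \emph{SIAM J. Optim.}, vol.~10,
pp.~627--642, 2000.

\bibitem{clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}.
SIAM, 1990.

\bibitem{dd} A.~Daniilidis and D.~Drusvyatskiy, ``Pathological subgradient
dynamics,'' \emph{SIAM J. Optim.}, vol.~30, 2020, arXiv:1910.13604.

\bibitem{rz} R.~R\'ios-Zertuche, ``Examples of pathological dynamics of the
subgradient method for Lipschitz path-differentiable functions,''
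\emph{Math. Oper. Res.}, vol.~47, 2022, arXiv:2007.11699.
\end{thebibliography}
\end{document}
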